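# Reasoning with Extended Clauses Two at a Time: Exponential Lower Bounds for Three and Six Clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

An extended clause states that at least $d$ of its literals are true. Barth proposed a 0-1 constraint solver that stores only extended clauses, and that combines two of them by adding them and translating the sum back into extended clauses. We show that this approach can take exponential time on a fixed number of clauses. The bounds hold even if every sound inference from two premises is allowed, together with Hooker's diagonal sums, provided that no new variables are introduced.

There are three extended clauses in $n$ variables whose sum is a multiple of an extended clause that takes $2^{\Omega(n)}$ steps to derive. There are six whose sum is unsatisfiable and whose refutation takes $2^{\Omega(n)}$ steps. Three is optimal, and six is optimal among sets with an unsatisfiable sum. For fixed $k$ and $W$, allowing $k$ premises and coefficients up to $W$ moves the second threshold to a value between $kW$ and $O(kW\log^2(2W))$.

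The lower bounds follow from a dichotomy for majority constraints obtained by replicating the variables of a fixed system. Either a derivation of linear length exists or every derivation is exponentially long, and a linear program independent of $n$ decides which.

**Keywords:** extended clauses, cardinality constraints, generalized resolution, cutting planes, lower bounds.

## 1 Introduction

A constraint solver needs a class of formulas in which to keep what it has learned. Barth [Bar94] argues for extended clauses $L_1+\cdots+L_r\ge d$. They are more compact than classical clauses, domination between them is easy to test, and Hooker's generalized resolution [Hoo92] is complete for them. Restricting learned constraints to this class was later also used in conflict-driven solving [CK05].

The sum of two extended clauses need not be an extended clause. Barth therefore translates the sum into an equivalent set of extended clauses. He proves that this rule subsumes all resolvents of the two premises, and presents it as a way of obtaining all their consequences at once [Bar94, Sect. 9.1]. We ask how far this extends beyond two clauses. Can a solver that stores only extended clauses reproduce the addition of three of them, or of any fixed number, in polynomially many steps?

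It cannot. For even $N$ consider

$$
\begin{aligned}
\textstyle\sum_j X_j+\sum_j Y_j&\ge N+1,\\
\textstyle\sum_j X_j+\sum_j Z_j&\ge N+1,\\
\textstyle\sum_j X_j+\sum_j\overline{Y_j}+\sum_j\overline{Z_j}&\ge 3N/2+1,
\end{aligned}\tag{1}
$$

where $j$ runs from $1$ to $N$. Adding the three clauses and dividing by 3 gives

$$\textstyle\sum_j X_j\ge N/2+1.\tag{2}$$

We prove that every derivation of (2) from (1) by sound two-premise inferences between extended clauses, and by diagonal sums, has $2^{\Omega(N)}$ lines. Here and throughout, derivations use only the original variables.

For refutations the threshold is higher. Five extended clauses with an unsatisfiable sum always have a refutation of linear length, while six may need exponential length. Any fixed strengthening of the calculus only moves this threshold. With $k$ premises and coefficients up to $W$, any $kW$ extended clauses with an unsatisfiable sum are easy to refute. For every fixed $m\ge4(k+1)W\log^2(9W)$ there are $m$ such clauses that need exponential length.

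Exponential lower bounds for cutting planes are due to Pudlák [Pud97]. Filmus, Hrubeš and Lauria [FHL16] extended them to arbitrary sound two-premise inferences. These bounds use a growing number of constraints. The latter authors also give two inequalities that are hard to refute with the syntactic rules, but that pair has large coefficients and is refuted by one semantic inference. Jeroslow's example [Jer74] with a single equation concerns branching on variables.

The closest work on small coefficients is by Galesi, Pudlák and Thapen [GPT15]. They show that coefficients bounded by two suffice for short proofs of the pigeonhole principle, and they prove a space lower bound for constant coefficients. De Rezende et al. [dRM+20] separate polynomial from unbounded coefficients when length and space are restricted together. We know of no earlier superpolynomial length bound for semantic inference from a fixed number of extended clauses. Our inputs are not sets of classical clauses, and we make no claim about such sets.

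The paper proceeds as follows. Sect. 2 defines the calculus and Sect. 3 gives the upper bounds. In Sect. 4 we introduce potentials and prove the dichotomy. We construct potentials for (1) in Sect. 5 and for unsatisfiable sets in Sect. 6. Sect. 7 applies the results to Barth's solver, and Sect. 8 concludes.

## 2 Preliminaries

We replace each 0-1 variable $X_j$ by $x_j=2X_j-1\in\{-1,1\}$. A *$W$-line* is an inequality $c\cdot x\ge b$ with $c\in\{-W,\dots,W\}^n$ and $b\in\mathbb R$. An extended clause $L\ge d$ is written as the 1-line $c\cdot x\ge2d-|L|$, where $c$ records the signs of the literals in $L$. Conversely, every 1-line is equivalent to an extended clause, possibly a tautology or the unsatisfiable clause $\square$.

A set of lines *dominates* a line if every $x\in\{-1,1\}^n$ that satisfies the set also satisfies the line. For a vector $v$ we write $|v|$ for its Euclidean norm and $s(v)$ for the sum of its entries. Logarithms are to base 2.

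**Definition 2.1** Let $k\ge2$ and $W\ge1$ be integers. A *$(k,W)$-derivation* from a set $S$ is a sequence of $W$-lines, each of which is

- **[a]** a member of $S$, or
- **[b]** dominated by a set of at most $k$ earlier lines, or
- **[c]** a *diagonal sum*, that is an extended clause $L\ge d+1$ with $L\neq\emptyset$ and $d\ge1$ such that $L\setminus\{L_j\}\ge d$ is an earlier line for every $L_j\in L$.

Its *length* is the number of lines. A *refutation* is a derivation of $0\ge1$.

**Definition 2.2** A *pattern* is a matrix $A\in\{-1,0,1\}^{m\times g}$ with rows $a_1,\dots,a_m$. For even $N$, divide $n=gN$ variables into *groups* $G_1,\dots,G_g$ of size $N$, and let $y_t=\sum_{j\in G_t}x_j$. We define

$$S(A,N)=\{a_i\cdot y\ge1\mid 1\le i\le m\}.$$

A vector in $\mathbb R^n$ is *symmetric* if it is constant on each group. A line is symmetric if its coefficient vector is.

Each member of $S(A,N)$ is an extended clause saying that more than half of its literals are true. In statements about $S(A,N)$ we regard $A$, $k$ and $W$ as fixed, and hidden constants may depend on them.

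## 3 Generating Short Refutations

We first identify sets that are easy to refute. The idea in [a] and [c] is to keep partial sums small, as in applications of the Steinitz lemma to integer programming [EW20].

**Proposition 3.1** Let $S$ consist of $m$ extended clauses $c_i\cdot x\ge b_i$ in $n$ variables, with $b_i\in\mathbb Z$.

- **[a]** If their sum is unsatisfiable and $m\le4W+1$, then $S$ has a $(2,W)$-refutation of length $O(mWn)$.
- **[b]** If their sum is unsatisfiable and $m\le kW$, then $S$ has a $(k,W)$-refutation of length at most $2m+1$.
- **[c]** If $S$ has no solution in $[-1,1]^n$, then $S$ has a $(2,m)$-refutation whose length is bounded by a function of $m$.

PROOF: **[a]** The hypothesis says that $\sum b_i>\|\sum c_i\|_1$. It is sound to replace a nonzero coefficient by 0 and lower the right-hand side by 1. After deleting $\|\sum c_i\|_1$ suitable coefficients in this way, we have $\sum c_i=0$ and $\sum b_i\ge1$.

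In each coordinate the partial sums of $c_1,\dots,c_m$ now form a closed walk with $m$ steps of size at most 1. The walk stays in an interval of length $\lfloor m/2\rfloor\le2W$. Hence there is an integer vector $c$ such that $c+c_1+\cdots+c_i\in[-W,W]^n$ for $0\le i\le m$.

Start with the tautology $c\cdot x\ge-Wn$ and add the clauses one at a time in cyclic order. Each round restores the left-hand side and raises the right-hand side by at least 1. After $2Wn+1$ rounds the line is unsatisfiable.

**[b]** Divide the clauses into at most $k$ blocks of size at most $W$, and add up each block. The block sums together dominate $0\ge1$.

**[c]** By Farkas' lemma there is $\lambda\ge0$ with $\sum\lambda_ib_i-\|v\|_1>0$, where $v=\sum\lambda_ic_i$. The hyperplanes $\lambda\cdot p=0$ with $0\ne p\in\{-1,0,1\}^m$ cut the nonnegative orthant into cones, and this expression is linear on each of them. It is therefore positive on an extreme ray of one of the cones. So we may take $\lambda$ integral, with $T=\max\lambda_i$ bounded by a function of $m$.

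Let $v^t$ be $tv/T$ with all entries rounded towards zero. For $t=0,\dots,T$ we derive

$$\Big(\sum_i\lfloor t\lambda_i/T\rfloor c_i-v^t\Big)\cdot x\ \ge\ \sum_i\lfloor t\lambda_i/T\rfloor b_i-\|v^t\|_1.$$

To pass from $t$ to $t+1$, add one at a time the clauses whose multiplier increases. Then replace $v^t$ by $v^{t+1}$ on both sides, which is sound because $\|v^{t+1}-v^t\|_1=\|v^{t+1}\|_1-\|v^t\|_1$. While $v^t$ is in use, each multiplier is within 1 of $t\lambda_i/T$. All coefficients are therefore integers of absolute value less than $m+1$. For $t=T$ the left-hand side is zero and the right-hand side is positive. ∎

## 4 Potentials

The refutation in Prop. 3.1[a] repeatedly improves the right-hand sides of a fixed collection of lines. We show that if no such process succeeds on symmetric lines, then no derivation of subexponential length exists at all.

Fix a pattern $A$, let $B=\{-W,\dots,W\}^g$, and fix $f^*\in B$. The line to be derived is $f^*\cdot y\ge1$. Refutations are the case $f^*=0$.

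### 4.1 Symmetric Derivations

**Definition 4.1** A *relation* is an identity $f=\sum_l\lambda_lf_l$ with at most $k$ terms, where $f,f_l\in B$ and $\lambda_l\ge0$. We call $f$ its *conclusion* and the $f_l$ its *premises*. A function $\varphi:B\to\mathbb R$ *respects* the relation if

$$\varphi(f)\ge\sum_l\lambda_l\varphi(f_l).$$

A *potential* is a function $\varphi$ that respects all relations and satisfies $\varphi(0)=0$ and $\varphi(a_i)\ge1$ for all $i$.

A solution $y$ of the system gives the potential $f\mapsto f\cdot y$. We shall see that unsatisfiable systems can have potentials as well.

Call a relation *basic* if all $\lambda_l$ are positive and one of the following holds:

- the premises are linearly independent;
- $f=0$, $\sum\lambda_l=1$, and the premises are minimally dependent.

There are finitely many basic relations, and their multipliers are rational. They describe the vertices and extreme rays of the polyhedra $\{\lambda\ge0\mid\sum\lambda_lf_l=f\}$. So a function with $\varphi(0)=0$ respects all relations as soon as it respects the basic ones. The potentials with $\varphi(f^*)\le0$ are thus the solutions of a finite rational linear system that does not depend on $N$.

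**Proposition 4.2** If no potential satisfies $\varphi(f^*)\le0$, then $f^*\cdot y\ge1$ has a $(k,W)$-derivation from $S(A,N)$ consisting of $O(N)$ symmetric lines.

PROOF: The finite system is infeasible. By Farkas' lemma there is $\delta_0>0$ such that every function $B\to\mathbb R$ violates one of its constraints by at least $\delta_0$.

For each $f\in B$ we maintain a derived line $f\cdot y\ge\beta(f)$. Initially $\beta(a_i)=1$, and $\beta(f)=-\|f\|_1N$ for all other $f$. We stop if $\beta(0)>0$, if $\beta(f^*)>0$, or if some $\beta(f)$ exceeds $WgN$. In each of these cases a single line dominates $f^*\cdot y\ge1$.

Otherwise $\beta$ violates a basic relation by at least $\delta_0$. The corresponding combination of lines raises $\beta$ at the conclusion by that amount. This can happen only $O(N)$ times. ∎

### 4.2 Arbitrary Derivations

Assume now that there is a potential $\varphi$ with $\varphi(f^*)\le0$. We shall test each inference on an assignment of its own, close to one fixed assignment. Testing inferences on nearby points is familiar from the protection lemmas used for rank bounds [BGH+06]. To bound length, we have to do so without any loss per inference.

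**Lemma 4.3** The potential $\varphi$ and a constant $M$ can be chosen so that $|\varphi|\le M$ on $B$ and the following holds. For all $f,f_1,\dots,f_k\in B$ there is $\psi\in(2\mathbb Z)^g$ with

$$\|\psi\|_1\le M,\qquad \psi\cdot f\le\varphi(f),\qquad \psi\cdot f_l\ge\varphi(f_l)\quad(1\le l\le k).$$

PROOF: Take $\varphi$ rational, and minimize $\psi\cdot f$ subject to $\psi\cdot f_l\ge\varphi(f_l)$ for all $l$. This program is feasible by Farkas' lemma, since $\varphi$ respects the relations with conclusion 0. By duality its value is either $-\infty$ or

$$\max\Big\{\sum\lambda_l\varphi(f_l)\ \Big|\ \lambda\ge0,\ \sum\lambda_lf_l=f\Big\}\le\varphi(f).$$

So a rational $\psi$ exists for each of the finitely many tuples. Multiply $\varphi$ and all these vectors by twice a common denominator, and choose $M$ large enough. ∎

We fix the constants

$$q=2W+1,\quad \rho=\frac1{10(k+1)q},\quad \gamma=\frac{\sqrt\rho}2,\quad \tau=\frac\gamma{8W},\quad \eta=\frac{\gamma^2}{4W^2g},\quad \delta=\tau\eta\gamma,$$

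and assume that $N$ is large in terms of these constants and $M$.

Suppose that sets $H_t\subseteq G_t$ with $|H_t|\ge N/q$ have been chosen. A line $c\cdot x\ge b$ is *tame* if, for each $t$, the vector $c$ takes a single value $\hat c_t$ on all but at most $\rho N$ variables of $H_t$. The other variables of $H_t$ are *exceptional* for the line. The vector $\hat c\in B$ is uniquely determined. A line that is not tame is *wild*.

The next lemma chooses the sets $H_t$ so that all wild lines have linear slack at one common point.

**Lemma 4.4** For every derivation $D$ there are an initial segment $D'$, sets $H_t$ as above, and a point $z\in[-\frac12,\frac12]^n$ with all group sums zero, such that

- **[a]** every wild line of $D'$ satisfies $c\cdot z\ge b+\delta N$, and
- **[b]** either $D'=D$, or the last line of $D'$ is tame and satisfies $c\cdot z\le b-\delta N$.

PROOF: Let $P$ be the orthogonal projection onto the vectors with all group sums zero. Its kernel consists of the symmetric vectors. Call a line *deep* if

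$$|Pc|\ge\gamma\sqrt N\qquad\text{and}\qquad b>-\tau\sqrt N\,|Pc|.$$

For any choice of the $H_t$, let $U$ be the space of vectors that are constant on each $H_t$. It contains the symmetric vectors. At most one integer lies at distance less than $\frac12$ from a given real number. Hence every wild line satisfies

$$|Pc|\ \ge\ \operatorname{dist}(c,U)\ \ge\ \tfrac12\sqrt{\rho N}=\gamma\sqrt N.\tag{3}$$

If $D$ has no deep line, take $D'=D$, $H_t=G_t$ and $z=0$. By (3), every wild line has $b\le-\tau\gamma N\le-\delta N$.

Otherwise let $D'$ end with the first deep line $c^0\cdot x\ge b^0$. Let $H_t$ be a largest subset of $G_t$ on which $c^0$ is constant. Then $|H_t|\ge N/q$, and this line is tame. Put

$$e=Pc^0/|Pc^0|,\qquad z=-(1+\eta)\tau\sqrt N\,e.$$

Since $\|Pc^0\|_\infty\le2W$, we have $\|z\|_\infty\le4W\tau/\gamma=\frac12$. Moreover

$$c^0\cdot z=-(1+\eta)\tau\sqrt N\,|Pc^0|<b^0-\eta\tau\gamma N,$$

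which proves [b].

Consider a wild line of $D'$. It precedes the first deep line, so (3) gives $b\le-\tau\sqrt N|Pc|$. Both $c-Pc$ and $e$ belong to $U$, and therefore

$$|Pc|^2-(c\cdot e)^2=|Pc-(c\cdot e)e|^2\ge\gamma^2N.$$

As $|c\cdot e|\le|Pc|\le W\sqrt{gN}$, it follows that

$$|Pc|-|c\cdot e|\ge\frac{\gamma^2N}{2W\sqrt{gN}}=2\eta W\sqrt{gN}.$$

We conclude that

$$c\cdot z-b\ \ge\ \tau\sqrt N\big(|Pc|-(1+\eta)|c\cdot e|\big)\ \ge\ \tau\eta W\sqrt g\,N\ \ge\ \delta N.\qquad∎$$

We next round $z$ to an assignment. This is the only place where the length of the derivation is used.

**Lemma 4.5** There is a constant $\varepsilon_0>0$ with the following property. If $D$ has at most $2^{\varepsilon_0N}$ lines, then some $\xi\in\{-1,1\}^n$

- has all group sums zero,
- takes each sign at least $N/(5q)$ times on each $H_t$, and
- satisfies $|c\cdot(\xi-z)|\le\delta N/2$ for every line of $D$.

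PROOF: Let $\varepsilon=\delta/(4Wg)$, and note that $\varepsilon\le1/(20q)$. Choose independent signs $\xi_j$ with means $z_j$. For $\|c\|_\infty\le W$, Hoeffding's inequality [Hoe63] gives

$$\Pr\big[\,|c\cdot(\xi-z)|>\varepsilon N\,\big]\le2\exp\big(-\varepsilon^2N/(2W^2g)\big).$$

If $\varepsilon_0$ is small enough, some outcome avoids this event for all lines of $D$ and for the indicator vectors of all $G_t$ and $H_t$. In this outcome each group sum is even and has absolute value at most $\varepsilon N$. Each sign occurs at least $|H_t|/4-\varepsilon N/2$ times on $H_t$.

Flip at most $\varepsilon N/2$ variables in each group to make its sum zero. Each sign still occurs at least $N/(4q)-\varepsilon N\ge N/(5q)$ times on $H_t$. Every line now has $|c\cdot(\xi-z)|\le(1+Wg)\varepsilon N\le\delta N/2$. ∎

**Lemma 4.6** Let $D$ be a $(k,W)$-derivation from $S(A,N)$, and let $D'$ and $\xi$ be as in Lemmas 4.4 and 4.5. Then every tame line of $D'$ satisfies

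$$c\cdot\xi+\varphi(\hat c)\ge b.\tag{4}$$

PROOF: By the two lemmas, every wild line of $D'$ satisfies

$$c\cdot\xi\ge b+\delta N/2\ge b+WM.\tag{5}$$

We prove (4) by induction along $D'$, following the cases of Def. 2.1.

**[a]** A member of $S(A,N)$ has $c\cdot\xi=0$, $\hat c=a_i$ and $b=1$, so (4) holds.

**[b]** Let the tame line $c\cdot x\ge b$ be dominated by at most $k$ earlier lines $c^l\cdot x\ge b^l$. Apply Lemma 4.3 to $f=\hat c$ and the vectors $\hat c^{\,l}$ of the tame premises, padded with zero vectors, to obtain $\psi$.

In each $H_t$, at most $(k+1)\rho N=N/(10q)$ variables are exceptional for the conclusion or for a tame premise. On the remaining variables of $H_t$, the assignment $\xi$ takes each sign at least $N/(10q)\ge M$ times. Flip $|\psi_t|/2$ of them so that the group sum changes by $\psi_t$. Doing this for every $t$ gives an assignment $\xi'$.

Every tame premise holds at $\xi'$, since

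$$c^l\cdot\xi'=c^l\cdot\xi+\psi\cdot\hat c^{\,l}\ge c^l\cdot\xi+\varphi(\hat c^{\,l})\ge b^l.$$

Every wild premise holds at $\xi'$ by (5), since $\|\xi'-\xi\|_1\le M$. Hence the conclusion holds at $\xi'$, and

$$b\le c\cdot\xi'=c\cdot\xi+\psi\cdot\hat c\le c\cdot\xi+\varphi(\hat c).$$

**[c]** Let the tame line be the diagonal sum $L\ge d+1$. Each premise has the form $c'\cdot x\ge b-1$, where $c'$ differs from $c$ in one coordinate. If the premise is tame, then $\hat c'=\hat c$, because $|H_t|>2\rho N+1$. So every premise satisfies

$$c'\cdot\xi+\varphi(\hat c)\ge b-1,\tag{6}$$

by induction if it is tame and by (5) if it is wild.

Suppose that all literals of $L$ are false under $\xi$. Each $H_t$ has nonexceptional variables of both signs, so $\hat c=0$. Then (6) says that $\xi$ satisfies the premises, which is impossible since $d\ge1$. Hence some literal of $L$ is true under $\xi$. The premise that omits it has $c'\cdot\xi=c\cdot\xi-1$, and (6) becomes (4). ∎

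We can now combine the two directions.

**Theorem 4.7** Fix $A$, $k$, $W$ and $f^*\in B$, and let $N$ range over the even numbers.

- **[a]** If no potential satisfies $\varphi(f^*)\le0$, then $f^*\cdot y\ge1$ has a $(k,W)$-derivation from $S(A,N)$ with $O(N)$ lines, all symmetric.
- **[b]** If some potential satisfies $\varphi(f^*)\le0$, then every $(k,W)$-derivation of $f^*\cdot y\ge1$ from $S(A,N)$ has $2^{\Omega(N)}$ lines.

PROOF: Part [a] is Prop. 4.2. For [b], suppose that $N$ is large and that a derivation $D$ has at most $2^{\varepsilon_0N}$ lines. We apply (4) to the last line of $D'$. If $D'=D$, this line is $f^*\cdot y\ge1$, and (4) gives $\varphi(f^*)\ge1$, a contradiction. Otherwise Lemmas 4.4[b] and 4.5 give

$$c\cdot\xi+\varphi(\hat c)\le b-\delta N/2+M<b,$$

which contradicts (4). ∎

## 5 Three Extended Clauses

The set (1) is $S(A,N)$ for the pattern with rows

$$a_1=(1,1,0),\qquad a_2=(1,0,1),\qquad a_3=(1,-1,-1),$$

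and (2) corresponds to $f^*=(1,0,0)$.

**Theorem 5.1** Every $(2,1)$-derivation of (2) from (1) has length $2^{\Omega(N)}$.

PROOF: Let $C$ be the cone generated by $a_1,a_2,a_3$. A nonzero member of $B\cap C$ has first coordinate 1. Its other two coordinates form an integer point of the triangle with vertices $(1,0)$, $(0,1)$ and $(-1,-1)$. So the nonzero members of $B\cap C$ are $a_1,a_2,a_3,f^*$. Any three of these are linearly independent.

For a constant $K>0$ let

$$h(f)=f\cdot f^*-K\operatorname{dist}(f,C).$$

This function is concave and positively homogeneous, so it respects all relations. Define $\varphi(f^*)=0$, and $\varphi(f)=h(f)$ for all other $f\in B$. Then $\varphi(0)=0$, $\varphi(a_i)=1$ and $\varphi\le h$. In particular $\varphi$ respects every relation whose conclusion is not $f^*$.

A basic relation with conclusion $f^*$ is either $f^*=f^*$, or it has the form $f^*=\lambda f'+\mu f''$ with $\lambda,\mu>0$ and $f',f''$ independent. In the second case, the description of $B\cap C$ shows that $f'$ and $f''$ cannot both lie in $C$. Therefore

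$$\lambda\varphi(f')+\mu\varphi(f'')\le1-K\big(\lambda\operatorname{dist}(f',C)+\mu\operatorname{dist}(f'',C)\big)\le0$$

for large $K$. One value of $K$ serves for all basic relations, so $\varphi$ is a potential and Theorem 4.7[b] applies. ∎

The number three is optimal, since every extended clause dominated by two others is obtained from them in one inference.

## 6 Unsatisfiable Sets

We now construct potentials for systems that have no solution. We first describe the pattern and reduce the task to sets of vectors that leave its row space in a single direction.

### 6.1 The Balanced Pattern

Let $A_m$ be the pattern whose columns are all nonzero $p\in\{-1,0,1\}^m$ with $s(p)=0$. Its rows add up to zero, so the sum of the clauses in $S(A_m,N)$ is $0\ge m$.

We index the coordinates of $v\in\mathbb R^g$ by the columns and write them as $v(p)$. For $\kappa\in\mathbb R^m$ let $\kappa A=\sum\kappa_ia_i$, so that $(\kappa A)(p)=\kappa\cdot p$. Let $R$ be the row space, and let $e_i$ be the unit vectors of $\mathbb R^m$.

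**Lemma 6.1** Let $m\ge2$.

- **[a]** $\kappa A=0$ if and only if $\kappa$ is constant. In particular, if $\kappa A=0$ and $\kappa$ has a zero entry, then $\kappa=0$.
- **[b]** Every integer vector $v\in R$ equals $\kappa A$ for some $\kappa\in\mathbb Z^m$ with $\|\kappa\|_1\le\|v\|_\infty$.

PROOF: The coordinate of $\kappa A$ at the column $e_i-e_j$ is $\kappa_i-\kappa_j$. Together with $\sum a_i=0$ this proves [a].

For [b], write $v=\kappa A$ and subtract a median entry of $\kappa$ from all its entries. Then $\kappa$ is integral, with at most $m/2$ positive and at most $m/2$ negative entries. If $\kappa\ne0$, its signs on its support can therefore be extended to a column $p$. For this column $v(p)=\|\kappa\|_1$. ∎

Let $B_0=B\cap R$. For each $f\in B_0$ we fix a representation $f=\kappa(f)A$ as in Lemma 6.1[b], with $\kappa(0)=0$ and $\kappa(\pm a_i)=\pm e_i$. We put $\varphi_0(f)=s(\kappa(f))$.

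For $u\in B\setminus R$, the *sheet* of $u$ is

$$B_u=B\cap\{v+\lambda u\mid v\in R,\ \lambda\ge0\}.$$

Two different sheets meet exactly in $B_0$. The *level* of $f$ is $\operatorname{lev}(f)=\operatorname{dist}(f,R)$. On each sheet the level agrees with a linear function.

**Lemma 6.2** Suppose that on every sheet $\varphi_0$ extends to a function that respects the basic relations lying in that sheet. Then $A_m$ has a potential.

PROOF: The extensions together define a function $\varphi$ on $B$. We claim that $\varphi-K\operatorname{lev}$ is a potential for large $K$. It has the required values at $0$ and at the $a_i$.

Take a basic relation $f=\sum\lambda_lf_l$ and project it onto $R^\perp$. If the projected premises lie on a common ray from the origin, then the relation lies in one sheet. In this case $\varphi$ respects it and the terms with $K$ cancel. Otherwise the triangle inequality is strict, that is $\operatorname{lev}(f)<\sum\lambda_l\operatorname{lev}(f_l)$, and the relation is respected for large $K$. There are only finitely many basic relations. ∎

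### 6.2 Six Extended Clauses

The pattern $A_6$ has 140 columns. The set $S(A_6,N)$ consists of six extended clauses in $n=140N$ variables, each with $90N$ literals and right-hand side $45N+1$.

**Lemma 6.3** Let $W=1$ and $f=\lambda f'+\mu f''$, where $f,f',f''\in B$, the vectors $f',f''$ are independent, and $\lambda,\mu>0$. Then $(\lambda,\mu)$ is one of $(1,1)$, $(1,2)$, $(2,1)$ and $(\frac12,\frac12)$.

PROOF: Up to sign, a nonzero pair of corresponding coordinates of $f'$ and $f''$ is $(1,0)$, $(0,1)$, $(1,1)$ or $(1,-1)$. These force $\lambda=1$, $\mu=1$, $\lambda+\mu=1$ and $\lambda-\mu\in\{-1,0,1\}$ respectively. By independence at least two of the four conditions hold, which leaves the listed pairs. ∎

**Theorem 6.4** Every $(2,1)$-refutation of $S(A_6,N)$ has length $2^{\Omega(N)}$.

PROOF: By Theorem 4.7 and Lemma 6.2, it suffices to extend $\varphi_0$ to a given sheet $B_u$. By Lemma 6.1[b] we have $B_0=\{0,\pm a_1,\dots,\pm a_6\}$. A relation inside $B_0$ involves at most three of the six rows, so $\varphi_0$ respects it with equality by Lemma 6.1[a].

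Call a relation $f=\frac12(f'\pm a_i)$ with $f\notin R$ a *halving*. We distinguish two cases.

**[a] The sheet contains a halving.** On the columns with $p_i=0$ we have $2f(p)=f'(p)$, which forces $f(p)=0$. Since $B_f=B_u$, we may assume that $u$ vanishes on these columns. After deletion of row $i$, these columns form the pattern $A_5$.

Write a member $v$ of the sheet as $v=\lambda u+\kappa(v)A$. On the columns just mentioned, $v$ agrees with $\kappa(v)A$. By Lemma 6.1 for $A_5$, we can shift $\kappa(v)$ by a constant so that it has at most one nonzero entry outside position $i$. On $B_0$ we keep the representations already fixed, which have this property. Put $\varphi(v)=s(\kappa(v))$.

Suppose that $\sum\mu_lv_l=0$ for at most three members $v_l$ of the sheet. Since $u\notin R$, we get $(\sum\mu_l\kappa(v_l))A=0$. The vector $\sum\mu_l\kappa(v_l)$ has at most four nonzero entries, so it is zero. Thus $\varphi$ respects all relations in the sheet with equality.

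**[b] The sheet contains no halving.** For each positive level occurring in the sheet, choose one member $v$ of that level. If $f$ is a member of the same level, then $f-v$ is an integer vector in $R$ with $\|f-v\|_\infty\le2$. So $f=v+\kappa(f)A$, where $\kappa(f)$ has at most two nonzero entries. For a large constant $K'$ put

$$\varphi(f)=s(\kappa(f))-K'/\operatorname{lev}(f)\qquad(f\in B_u\setminus B_0).$$

A basic relation in the sheet with conclusion in $B_0$ lies entirely in $B_0$. A relation with one premise and a nonzero conclusion is trivial. It remains to consider relations as in Lemma 6.3 with conclusion $f\notin R$.

Let $\sum'$ denote summation over the premises outside $R$, and let $w=\sum'\lambda_l$. Since halvings are excluded, Lemma 6.3 gives $w\ge1$. We have $\operatorname{lev}(f)=\sum'\lambda_l\operatorname{lev}(f_l)$, so the Cauchy–Schwarz inequality yields

$${\sum}'\frac{\lambda_l}{\operatorname{lev}(f_l)}\ \ge\ \frac{w^2}{\operatorname{lev}(f)}\ \ge\ \frac1{\operatorname{lev}(f)}.$$

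If one of these inequalities is strict, the relation is respected for large $K'$. Otherwise $w=1$, all premises outside $R$ have the level of $f$, and the terms with $K'$ cancel. Two forms are then possible.

- *The relation is $f=f'+\mu(\pm a_j)$.* Then $(\kappa(f)-\kappa(f')\mp\mu e_j)A=0$. The vector in parentheses has at most five nonzero entries among six, so it is zero. Hence $\varphi(f)=\varphi(f')\pm\mu$, as required.
- *The relation is $f=\frac12(f'+f'')$ with all three levels equal.* Then $f-f'=f''-f=\frac12(f''-f')$ is a nonzero member of $B_0$, and so equals some $\pm a_j$. Applying the previous computation twice gives $\varphi(f)-\varphi(f')=\varphi(f'')-\varphi(f)$, as required. ∎

By Prop. 3.1[a], no set of five extended clauses with an unsatisfiable sum can replace $S(A_6,N)$ in this theorem.

**Example 6.5** With coefficients up to 2, the set $S(A_6,N)$ is refuted by five additions. Form $a_1+a_2$, $a_3+a_4$ and $a_5+a_6$. The first two of these add up to $-(a_5+a_6)$, whose entries again lie in $[-2,2]$. Adding the third gives $0\ge6$.

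### 6.3 Larger Coefficients and More Premises

For larger $W$ a sheet can have many levels. We show that $O(\log W)$ of its members generate all the others, up to combinations of few rows.

**Lemma 6.6** For every $u\in B\setminus R$ there is a linear form $\sigma$ that vanishes on $R$, is positive at $u$, and maps $B_u$ into $\{0,1,\dots,3W\}$.

PROOF: Consider the forms $v(p)+v(-p)$ and $v(p+p')-v(p)-v(p')$, where all arguments are columns. They vanish on $R$.

Conversely, suppose that they all vanish at $v$. Put $\kappa_i=v(e_i-e_m)$ for $i<m$, and $\kappa_m=0$. Then $v(e_i-e_j)=\kappa_i-\kappa_j$ for all $i\ne j$. Every other column is the sum of some $e_i-e_j$ and a column of smaller support. By induction $v=\kappa A$.

So one of the forms is nonzero at $u$. Take this form or its negative. ∎

**Theorem 6.7** Fix integers $k\ge2$, $W\ge1$ and $m\ge4(k+1)W\log^2(9W)$. Then every $(k,W)$-refutation of $S(A_m,N)$ has length $2^{\Omega(N)}$.

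PROOF: Again it suffices to extend $\varphi_0$ to a sheet $B_u$. Take $\sigma$ from Lemma 6.6. Choose a maximal family $v_1,\dots,v_r\in B_u$ such that the $2^r$ subset sums of the numbers $\sigma(v_j)$ are distinct. Then $r\ge1$ and

$$2^r\le3W(r+1)\le6W\,2^{r/2},$$

so $r+1\le2\log(9W)$. With $h=(k+1)(r+1)W$ we therefore have $rh<m$.

By maximality, for each $f\in B_u$ there is a combination $v(f)$ of the $v_j$, with coefficients in $\{-1,0,1\}$, such that $\sigma(v(f))=\sigma(f)$. The difference $f-v(f)$ is an integer vector in $R$ with entries of absolute value at most $(r+1)W$. By Lemma 6.1[b],

$$f=v(f)+\kappa(f)A,$$

where $\kappa(f)$ has at most $(r+1)W$ nonzero entries. For $f\in B_0$ we take $v(f)=0$ and the vector $\kappa(f)$ already fixed.

Let $V$ be the span of $v_1,\dots,v_r$. Let $Z$ be the set of all $\kappa\in\mathbb R^m$ that have at most $h$ nonzero entries and satisfy $\kappa A\in V$. Choose $\kappa^1,\dots,\kappa^d\in Z$ such that the vectors $\kappa^jA$ form a basis of the span of $\{\kappa A\mid\kappa\in Z\}$. Since $v_1\notin R$, we have $d\le r-1$. Let $\chi$ be a linear form on $V$ with $\chi(\kappa^jA)=s(\kappa^j)$ for all $j$. We claim that

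$$\chi(\kappa A)=s(\kappa)\qquad\text{for all }\kappa\in Z.\tag{7}$$

Indeed, write $\kappa A=\sum\theta_j\kappa^jA$. The vector $\kappa-\sum\theta_j\kappa^j$ has at most $rh<m$ nonzero entries. By Lemma 6.1[a] it is zero, and (7) follows.

Define

$$\varphi(f)=\chi(v(f))+s(\kappa(f)).$$

This function extends $\varphi_0$. Suppose that $\sum\mu_lf_l=0$ for at most $k+1$ members of the sheet, and put $\kappa=\sum\mu_l\kappa(f_l)$. Then $\kappa$ has at most $h$ nonzero entries, and $\kappa A=-\sum\mu_lv(f_l)\in V$. So $\kappa\in Z$, and by (7)

$$\sum\mu_l\varphi(f_l)=-\chi(\kappa A)+s(\kappa)=0.$$

Thus $\varphi$ respects every relation in the sheet with equality. ∎

## 7 Applications

We apply the lower bounds first to the solver of [Bar94], and then to solvers that store inequalities with bounded coefficients.

### 7.1 Generalized Resolution

Consider any procedure that stores extended clauses in the original variables and creates new ones, in any order, by the following operations:

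- weakening a stored clause;
- resolution and diagonal summation [Hoo92];
- adding two stored clauses and transforming the sum [Bar94, Sect. 9.1];
- pseudo-Boolean unit resolution, and fixing a literal when unit resolution refutes its negation [Bar94, Sect. 7].

**Corollary 7.1** Such a procedure creates $2^{\Omega(n)}$ clauses before it obtains from (1) a clause dominating (2). It also creates $2^{\Omega(n)}$ clauses before it obtains $\square$ from $S(A_6,N)$.

PROOF: We simulate the creation of each clause by $O(n)$ lines of a $(2,1)$-derivation. A weakening, a resolvent, a unit resolvent and each clause of a transformed sum are dominated by at most two stored clauses. A diagonal sum needs at most $n$ additional lines to state its premises.

When unit resolution refutes the negation of a literal, each propagation and the final conflict are justified by a classical clause dominated by a stored clause. Resolving these $O(n)$ classical clauses in reverse order gives the literal or $\square$. Theorems 5.1 and 6.4 now apply. ∎

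For $S(A_6,N)$ the input needs no transformation and the solved form is the single clause $\square$. The exponential cost lies entirely in the intermediate clauses. It remains if the summation rule is replaced by any other sound rule with two premises.

### 7.2 Bounded Coefficients

Let $W(m)$ be the least $W$ such that all sets of $m$ extended clauses with an infeasible linear programming relaxation have $(2,W)$-refutations of length polynomial in $n$. The polynomial may depend on $m$.

**Corollary 7.2** For all $m\ge2$,

$$\frac{m}{12\log^2(9m)}<W(m)\le m.$$

PROOF: The upper bound is Prop. 3.1[c]. If $1\le W\le m/(12\log^2(9m))$, then $m\ge12W\log^2(9W)$, and Theorem 6.7 applies with $k=2$. ∎

## 8 Conclusion

Reasoning that keeps only extended clauses and combines them in pairs or by diagonal sums can be exponentially slower than addition. This happens with three clauses for entailment and with six for unsatisfiability. To match the linear programming relaxation on $m$ clauses in polynomially many two-premise steps, a solver needs coefficients of almost linear size in $m$. For replicated majority constraints, the existence of a potential decides between linear and exponential length.

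We have not optimized the constants in the exponents, which are very small. Two gaps remain. First, six is shown to be optimal only for sets whose sum is unsatisfiable. Any three unsatisfiable extended clauses are refuted in two inferences, because two of them dominate the negation of the third, which is again an extended clause. We do not know whether some other sets of four or five clauses are hard to refute. Second, we do not know whether the logarithmic factor in Theorem 6.7 is necessary.
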